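# Mixtures of Regressions with No Model for the Labels or the Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the regression functions in a finite mixture of regressions under two relaxations. Every observation has its own unknown mixing proportions, which may depend arbitrarily on the covariates and the past. Every component has its own unknown error distribution, which need have neither a density nor a moment. The estimators use the number of components and rough bounds on the regression parameters and the error scale.

For linear components with distinct slopes, the slopes are estimated at rate $n^{-1/2}$, provided that each component receives a positive share of the data and the limiting design puts no mass on any hyperplane. With a common error distribution, this rate holds for slopes and intercept differences even when hyperplanes are parallel, if one slope is unshared or if parallel components have linearly independent covariate distributions.

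For bounded, nonparallel curves from an arbitrary class, with proportions bounded below by a known constant, we obtain the rate given by the metric entropy of that class alone. This rate holds at all but an arbitrarily small fraction of the design points, up to additive constants and pointwise relabeling. The estimators are global optimizers, and no efficient algorithm is claimed.

## 1 Introduction

A mixture of regressions describes data in which each response follows one of several regression relationships, while the label saying which one is missing. Usually it is the relationships that matter. To estimate them, however, one customarily models two further things: how the labels arise and how the errors are distributed. This article shows that neither model is needed to attain the usual rates of convergence.

The model we study is

$$
Y_i=\begin{cases} f_1(\mathbf x_i)+\epsilon_{i1} & \text{with probability }\lambda_{i1}\\ \qquad\vdots\\ f_m(\mathbf x_i)+\epsilon_{im} & \text{with probability }\lambda_{im},\end{cases}\tag{1}
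$$

where $\epsilon_{ij}$ has an unknown distribution $F_j$ that does not depend on $\mathbf x_i$. No relation is assumed between the proportions of different observations.

For motivation, take the tone perception data analyzed by Hunter and Young (2011), in which a musician appears to tune by one of two strategies. Their fit suggests heavier tails than the normal, and their model accommodates this by leaving the error density unspecified. It still assumes that the strategy is drawn afresh on each trial with fixed probabilities. Yet the choice could depend abruptly on the stimulus, or on the outcome of earlier trials. Model (1) permits both.

This generality comes with $n(m-1)$ incidental parameters in the sense of Neyman and Scott (1948). They cannot be estimated consistently, and so neither can the conditional distribution of a response. A method that begins by fitting this distribution therefore does not apply.

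Section 2 states the model precisely and reviews earlier work, and Section 3 explains how to eliminate the labels. Section 4 gives root-$n$ estimators of distinct slopes. Section 5 treats parallel hyperplanes with a common error distribution, the case that Hunter and Young single out as the gap in their identifiability result. Section 6 treats nonparallel curves from a general function class when the proportions are bounded below. Proofs are in the Appendix.

## 2 Three generalizations at once

Let $(\mathcal F_i)$ be a filtration, which need not be observed. We assume that $Y_i$ is $\mathcal F_i$-measurable, that $\mathbf x_i$ and the probability vector $\boldsymbol\lambda_i=(\lambda_{i1},\dots,\lambda_{im})$ are $\mathcal F_{i-1}$-measurable, and that

$$
P(Y_i\le y\mid\mathcal F_{i-1})=\sum_{j=1}^m\lambda_{ij}F_j\{y-f_j(\mathbf x_i)\}.\tag{2}
$$

Only the pairs $(\mathbf x_i,Y_i)$ are observed. Equation (2) covers fixed designs, mixtures of experts with any measurable gate, and threshold and Markov-switching autoregressions. When each $\boldsymbol\lambda_i$ is a unit vector, it covers labels chosen by an adversary who sees $\mathbf x_i$ and the past, though not the current error.

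Hunter and Young (2011) list three ways to weaken the normal linear mixture. Model (2) contains all three, and each has its own literature.

1. **Varying proportions.** Young and Hunter (2010) estimate covariate-dependent proportions by kernel methods. Huang and Yao (2012) obtain root-$n$ regression estimates with normal errors and smooth proportions. For arbitrary switching, Vidal et al. (2003) eliminate the labels from noiseless data by multiplying the $m$ residuals. Hojjatinia et al. (2020) extend this to noise whose moments are known or parametrically specified. Chen et al. (2014) treat two components by convex optimization under sub-Gaussian assumptions.

2. **Nonparametric curves.** Huang et al. (2013) assume normal errors and smooth proportions. Butucea et al. (2017) allow symmetric errors, with two components and smooth proportions. Aragam and Yang (2023) prove uniform consistency with constant proportions, errors that are Gaussian convolutions, and a point where the curves are well separated.

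3. **Unspecified errors.** Hunter and Young (2011) prove identifiability with constant proportions, a common error density and nonparallel hyperplanes. Ma et al. (2021) allow the densities to differ, again with constant proportions and distinct slopes. Oh et al. (2026) prove consistency for mixtures of experts whose errors are normal scale mixtures. The closest work is that of Kitamura and Laage (2018). They identify nonparallel curves through transforms of the conditional distribution and give an estimator with a polynomial rate. They also identify a two-component model with unrestricted covariate-dependent proportions.

We know of no earlier rate of convergence that leaves both the labels and the error distributions unrestricted in the sense of (2).

## 3 Eliminating the labels

Throughout, $m\ge2$, $\mathrm i=\sqrt{-1}$, and $\phi_j$ is the characteristic function of $F_j$. A known constant $B$ will bound the slopes or the curves. We fix $\tau>0$ such that

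$$
\tau B\le1\qquad\text{and}\qquad|\phi_j(t)|\ge\tfrac12\quad\text{for }0\le t\le\tau\text{ and all }j.\tag{3}
$$

For any given $F_1,\dots,F_m$, every sufficiently small $\tau$ satisfies (3). Nothing else is required of the $F_j$.

Put $L=4\,(3m)!$, fix an integer $K\ge4mL$, and define

$$
T=\{\tau/K,2\tau/K,\dots,\tau\},\qquad \mathcal A=\{a\in\mathbb C^T:\tfrac12\le|a(t)|\le1\text{ for all }t\}.
$$

We give $\mathbb C^T$ its Euclidean norm and real inner product. The estimators use the responses only through $Z_i=(e^{\mathrm itY_i})_{t\in T}$. By (2),

$$
\bar Z_i:=E(Z_i\mid\mathcal F_{i-1})=\sum_{j=1}^m\lambda_{ij}v_j(\mathbf x_i),\qquad v_j(\mathbf x)=\big(\phi_j(t)e^{\mathrm itf_j(\mathbf x)}\big)_{t\in T}.\tag{4}
$$

Thus $\bar Z_i$ lies in the span of $m$ vectors whatever the proportions are, and the error distributions enter through finitely many numbers.

To see why this constraint is informative, suppose that two parameter values give the same mean (4). As $\mathbf x$ varies, each term rotates through the angle $tf_j(\mathbf x)$. Freely varying proportions can make terms with different rotations cancel at one frequency. The same proportions must serve at every frequency, though, and the next lemma shows that they can succeed at only a bounded number.

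**Lemma 1** *(Separation of nonparallel terms) Let $\xi_1,\dots,\xi_p$ be real random variables, each confined to an interval of length $2/\tau$, such that $\xi_k-\xi_l$ has no atoms for $k\ne l$. Let $V_1,\dots,V_p$ be complex vector spaces of random variables whose dimensions sum to at most $3m$. Then for all $t\in T$, with fewer than $L$ exceptions,*

$$
\sum_k e^{\mathrm it\xi_k}W_k=0\ \text{a.s., with }W_k\in V_k,\quad\text{implies}\quad W_1=\dots=W_p=0\ \text{a.s.}
$$

No smoothness is asked of the members of $V_k$, which is why none is asked of the proportions. We use the lemma first to match fitted components with true ones. We then apply it to the linearized equations, which yields the rates.

In the theorems below, the $f_j$, the $F_j$ and the mechanism generating $(\mathbf x_i,\boldsymbol\lambda_i)$ may all change with $n$. Only the named constants and limit distributions are fixed. The symbol $\pi$ ranges over permutations of $\{1,\dots,m\}$.

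## 4 Linear components

Let $f_j(\mathbf x)=\beta_j+\mathbf x^\top\mathbf b_j$ on $\mathbb R^d$, with $d$ fixed and $|\mathbf b_j|\le B$. We make two assumptions.

- **(L1)** The empirical distribution of $\mathbf x_1,\dots,\mathbf x_n$ converges weakly, in probability, to a nonrandom distribution $H$ that gives mass zero to every affine hyperplane.
- **(L2)** For some $\lambda_0>0$, with probability tending to one, $n^{-1}\sum_i\lambda_{ij}\ge\lambda_0$ for every $j$.

Condition (L1) holds for any stationary ergodic sequence of covariates having a density. Condition (L2) allows the components to occupy disjoint regions of the covariate space or disjoint periods of time.

For a finite $\mathbb C^T$-valued measure $M=(M_t)_{t\in T}$ on $\mathbb R^d$, define

$$
\|M\|^2=\sum_{t\in T}\iint e^{-|\mathbf x-\mathbf x'|}\,M_t(d\mathbf x)\,\overline{M_t}(d\mathbf x'),
$$

and likewise for a scalar measure. Our estimator is a measurable minimizer of

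$$
\Gamma_n=\bigg\|\frac1n\sum_{i=1}^n\Big\{Z_i-\sum_{j=1}^m\lambda'_{ij}v'_j(\mathbf x_i)\Big\}\delta_{\mathbf x_i}\bigg\|,\qquad v'_j(\mathbf x)=\big(a'_j(t)e^{\mathrm it\mathbf x^\top\mathbf b'_j}\big)_{t\in T},\tag{5}
$$

over all $a'_j\in\mathcal A$, all $|\mathbf b'_j|\le B$, and all probability vectors $\boldsymbol\lambda'_1,\dots,\boldsymbol\lambda'_n$. The intercepts are absorbed in the $a'_j$.

Matching a transform at finitely many points goes back to Quandt and Ramsey (1978), and the norm is an integrated conditional moment criterion as in Bierens (1982). Its role here is to average out the noise in $Z_i$, so that the $n$ free probability vectors gain little by fitting that noise.

**Theorem 1** *(Distinct slopes) Assume (2), (3), (L1) and (L2), and suppose that $|\mathbf b_j-\mathbf b_l|\ge\Delta>0$ for $j\ne l$. Allow up to $nq_n$ of the responses used in (5) to be replaced by arbitrary values, where $0\le q_n\to0$. Then*

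$$
\min_\pi\max_j|\hat{\mathbf b}_{\pi(j)}-\mathbf b_j|=O_P(n^{-1/2}+q_n).\tag{6}
$$

With $q_n=0$, this is the best possible rate even for observed labels, normal errors and a bounded design.

**Remark:** When $q_n=0$, the proof gives two further results.

- The slope configurations for which $\Gamma_n$ can be made at most $\{K/(n\eta)\}^{1/2}$ form a confidence set with coverage at least $1-\eta$ for every $n$. Under the hypotheses of the theorem, all its members satisfy (6) simultaneously.
- If only an upper bound on $m$ is known, choose $K$ for that bound. The least number of components achieving $\Gamma_n\le n^{-1/4}$ then equals $m$ with probability tending to one.

## 5 Parallel hyperplanes

Suppose now that $F_1=\dots=F_m=F$, as in Hunter and Young (2011). Parallel hyperplanes can destroy identifiability. For instance, take two of them with intercepts $0$ and $u$ and constant proportions $1-\lambda$ and $\lambda$. Let the error be a standard normal variable plus $u'$ times an independent Bernoulli$(\lambda)$ variable. Interchanging $u$ and $u'$ leaves the distribution of the data unchanged. The same happens if there are several slopes and each carries such a pair.

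In this example one pattern of intercepts is repeated at every slope and every $\mathbf x$, so it can be moved into the error. Either of the following conditions prevents this. Write $G_j=n^{-1}\sum_i\lambda_{ij}\delta_{\mathbf x_i}$ for the part of the design belonging to component $j$.

- **(P1)** For at least one $j$, we have $|\mathbf b_j-\mathbf b_l|\ge\Delta$ for all $l\ne j$.
- **(P2)** With probability tending to one, $\|\sum_lz_lG_l\|\ge\Delta|\mathbf z|$ for every $j$ and every $\mathbf z\in\mathbb R^m$ supported on $\{l:|\mathbf b_l-\mathbf b_j|<\Delta\}$.

For fixed parameters, i.i.d. covariates and $\lambda_{ij}=\lambda_j(\mathbf x_i)$, condition (P2) holds for some $\Delta>0$ exactly when the functions $\lambda_j$ are linearly independent in $L^2(H)$ within each parallel group. It allows all $m$ hyperplanes to be parallel. It is analogous to the dependence between labels by which Gassiat and Rousseau (2016) identify translation mixtures.

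We now minimize (5) subject to $a'_j(t)=a'(t)e^{\mathrm it\beta'_j}$, with $a'\in\mathcal A$ and $|\beta'_j|\le B$.

**Theorem 2** *(Common error distribution) Assume (2), (3), (L1) and (L2), with a common $F$. Suppose that $|\beta_j|\le B$, that $|\beta_j-\beta_l|+|\mathbf b_j-\mathbf b_l|\ge\Delta>0$ for $j\ne l$, and that (P1) or (P2) holds. Then, with $q_n$ as in Theorem 1,*

$$
\min_{\pi,\,c\in\mathbb R}\ \max_j\big\{|\hat{\mathbf b}_{\pi(j)}-\mathbf b_j|+|\hat\beta_{\pi(j)}-\beta_j-c|\big\}=O_P(n^{-1/2}+q_n).\tag{7}
$$

*If $F$ is symmetric about zero and $a'$ is restricted to $[\frac12,1]^T$, then (7) holds with $c=0$.*

Because the parameters may vary with $n$, the rate survives as hyperplanes approach a parallel position. For two fixed hyperplanes with i.i.d. covariates and $\lambda_{ij}=\lambda_j(\mathbf x_i)$, the only case excluded by (P1) and (P2) is that of equal slopes and constant proportions. The example above shows that this case must be excluded.

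**Corollary 1** *(Identifiability) Consider $m$-component linear mixtures with constant positive proportions, a common error distribution, and covariates having a density. Suppose that the hyperplanes are distinct and that at least one is parallel to no other. Then the proportions, the hyperplanes and the error distribution are identifiable, up to relabeling and a common shift between the intercepts and the errors.*

## 6 Nonparametric components

Now let the covariates lie in any measurable space, and let $|f_j|\le B$. We assume the following.

- **(N1)** The empirical distribution of the vectors $(f_1(\mathbf x_i),\dots,f_m(\mathbf x_i))$ converges weakly, in probability, to a nonrandom distribution $\nu$ under which no difference of two coordinates has an atom.
- **(N2)** For a known $\lambda_0>0$, every $\boldsymbol\lambda_i$ lies in the set $\Lambda$ of probability vectors with all entries at least $\lambda_0$.
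- **(N3)** There are nonrandom finite sets $\mathcal M_n$ of measurable functions bounded by $B$, and numbers $r_n\to0$, such that for each $j$,
$$
\log|\mathcal M_n|+\log n=O(nr_n^2),\qquad\min_{g\in\mathcal M_n}\frac1n\sum_i\{g(\mathbf x_i)-f_j(\mathbf x_i)\}^2=O_P(r_n^2).
$$

For fixed curves and i.i.d. covariates, (N1) says that no two curves are parallel on a set of positive probability. The curves may cross or touch. Some condition like (N2) is needed, since a curve cannot be estimated where it is never sampled.

Condition (N3) is the entropy balance that governs ordinary regression with one curve and normal errors (Yang and Barron, 1999). For a Hölder ball of smoothness $s$ on $[0,1]^d$, a sup-norm net gives $r_n=n^{-s/(2s+d)}$, the optimal rate of Stone (1982).

The estimator compares candidates in pairs, in the manner of Birgé (2006).

- **The candidates.** Let $\mathcal A_n\subset\mathcal A$ approximate every member of $\mathcal A$ within $n^{-1/2}$ in each coordinate, with $\log|\mathcal A_n|=O(\log n)$. For $\theta=(g_j,a_j)_{j\le m}$ in $\Theta_n=(\mathcal M_n\times\mathcal A_n)^m$, define the compact convex set
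$$
C_\theta(\mathbf x)=\Big\{\Big(\sum_j\lambda_ja_j(t)e^{\mathrm itg_j(\mathbf x)}\Big)_{t\in T}:\boldsymbol\lambda\in\Lambda\Big\}.
$$
- **The comparison step.** For $\theta,\theta'\in\Theta_n$, let $u_i\in C_\theta(\mathbf x_i)$ and $u'_i\in C_{\theta'}(\mathbf x_i)$ be a closest pair of points, and put
$$
S(\theta,\theta')=\sum_i\big(|Z_i-u_i|^2-|Z_i-u'_i|^2\big).
$$
- **The selection step.** Let $\hat\theta=(\hat f_j,\hat a_j)_{j\le m}$ minimize $\max_{\theta'}S(\theta,\theta')$.

The proportions behind $u_i$ and $u'_i$ are chosen without looking at $Y_i$. For this reason they add nothing to the complexity of the search.

**Theorem 3** *(Arbitrary function classes) Assume (2), (3) and (N1)–(N3). There are random numbers $c_{jl}$, not depending on $i$, with the following property. For every $\eta>0$ there is a $C<\infty$ such that, for all large $n$, with probability at least $1-\eta$,*

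$$
\min_\pi\max_j\big|\hat f_{\pi(j)}(\mathbf x_i)-f_j(\mathbf x_i)-c_{j\pi(j)}\big|\le Cr_n\tag{8}
$$

*for at least $(1-\eta)n$ of the indices $i$. If the $F_j$ are equal and $\Theta_n$ is restricted to $a_1=\dots=a_m$, the $c_{jl}$ are all equal. If the $F_j$ are symmetric about zero and $\mathcal A$ is replaced by $[\frac12,1]^T$, they are all zero.*

Additive constants are unavoidable in general, because a shift of $f_j$ can be absorbed by $F_j$. The permutation may depend on $i$ because two components with the same error distribution can exchange curves and proportions on any set without changing (2).

## 7 Discussion

Under the stated design and separation conditions, the regression functions of a mixture can be estimated at their customary rates without modeling either the labels or the errors. In particular, rough mixing proportions do not slow the estimation of smooth curves. The substantive assumption that remains is that, given its label, an error has the same distribution whatever the covariates and the past.

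The results have several limits. We estimate neither the $F_j$ nor the proportions. Theorem 3 bounds the error at most design points and does not bound the mean squared error. The constants come from compactness arguments, and our value of $K$ is far too large for practical use.

Two questions are left open. One is computational: the square of (5) is a convex quadratic in the proportions, but it is not convex in the slopes. The other is how much asymptotic variance is lost by declining to model the labels when a correct model is available.

## A Separation of nonparallel terms

We use the following theorem of Tijdeman (1971). Let the $p_l$ be polynomials with $\sum_l(1+\deg p_l)=J$, and let the complex numbers $w_l$ satisfy $|w_l|\le W$. Unless $\sum_lp_l(z)e^{w_lz}$ vanishes identically, it has at most $3(J-1)+4RW$ zeros in a disc of radius $R$. Taking $R=\tau/2$ gives:

**(Z)** *Suppose that $J\le(3m)!$ and that the real numbers $w_l$ are distinct, with $|w_l|\le3m/\tau$. If $\sum_lp_l(t)e^{\mathrm iw_lt}$ vanishes at $L$ points of $[0,\tau]$, then every $p_l$ is zero.*

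**Proof of Lemma 1:** Subtracting constants, we may assume that $|\xi_k|\le1/\tau$. Discard any zero spaces, choose a basis $W_{k1},\dots,W_{kn_k}$ of $V_k$, and put $N=\sum_kn_k\le3m$. At each exceptional $t$, the $N$ variables $W_{kh}e^{\mathrm it\xi_k}$ satisfy a nontrivial linear relation. Fix one such relation for each exceptional $t$. All of them hold on a set $\Omega_0$ of probability one.

Draw independent sample points $\omega_1,\dots,\omega_N$. Let $D(t)$ be the determinant with entry $W_{kh}(\omega_r)e^{\mathrm it\xi_k(\omega_r)}$ in row $r$ and column $(k,h)$. Laplace expansion by blocks of columns gives

$$
D(t)=\sum_\sigma\pm\Big[\prod_k\det\{W_{kh}(\omega_r)\}_{r\in\sigma^{-1}(k),\,h\le n_k}\Big]\exp\Big\{\mathrm it\sum_r\xi_{\sigma(r)}(\omega_r)\Big\},
$$

where $\sigma$ ranges over the maps that assign $n_k$ rows to block $k$ for each $k$.

The frequencies belonging to two different maps differ by a sum of independent variables, at least one of which has no atoms. Hence all the frequencies are almost surely distinct.

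The vector $(W_{kh})_h$ is not almost surely confined to any proper subspace. By induction, $n_k$ independent copies of it are linearly independent with positive probability. For a fixed $\sigma$, the factors in the bracket are independent, so the bracket is nonzero with positive probability.

We can therefore choose $\omega_1,\dots,\omega_N\in\Omega_0$ so that $D$ is not identically zero. It has at most $N!$ terms, its frequencies are at most $N/\tau$ in absolute value, and it vanishes at every exceptional $t$. Now apply (Z). ∎

Twice below we select a vector from the kernel of a measurable matrix. The first nonzero column of the orthogonal projection onto the kernel, or zero if there is none, is a measurable choice.

## B Linear components

We first prove a deterministic stability bound. The strategy of linearizing along a sequence of counterexamples is familiar from Chen (1995).

Consider two parameter values in the search set of (5), with $v_j(\mathbf x)=(a_j(t)e^{\mathrm it\mathbf x^\top\mathbf b_j})_{t\in T}$ and $v'_j$ defined likewise. Let $G_j$ and $G'_j$ be nonnegative measures such that $\sum_jG_j=\sum_jG'_j$ is a probability measure and $G_j(\mathbb R^d)\ge\lambda_0$. Put

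$$
M=\sum_jv_jG_j-\sum_jv'_jG'_j.
$$

In *Case A*, the $\mathbf b_j$ are separated as in Theorem 1. In *Case B*, both parameter values have the restricted form of Section 5, the unprimed hyperplanes are separated as in Theorem 2, and either (P1) or the inequality in (P2) holds. Let $\mathrm{err}$ be the left side of (6) or (7), respectively, with primes in place of hats. In the symmetric version of Case B we take $c=0$.

**Proposition 1** *There are $C,\delta>0$ such that $\mathrm{err}\le C\|M\|$ whenever $\|M\|\le\delta$ and $\sum_jG_j$ is within Prokhorov distance $\delta$ of $H$.*

**Proof:** The Fourier transform of $e^{-|\mathbf x|}$ is a positive multiple of $(1+|\mathbf s|^2)^{-(d+1)/2}$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$
\Big|\int\psi\,dM_t\Big|\le C_\psi\|M\|\tag{9}
$$

for smooth compactly supported $\psi$. Here $C_\psi$ depends only on the support of $\psi$ and on bounds for its derivatives of orders $0$ through $d+1$.

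If the proposition fails, there is a sequence of configurations, indexed by a superscript $n$, with

$$
\sum_jG_j^n\to H,\qquad\varepsilon_n:=\|M^n\|\to0,\qquad\mathrm{err}_n>n\varepsilon_n.
$$

Pass to a subsequence along which the parameters converge and the measures converge weakly. Limits are written without the superscript. The limit measures are dominated by $H$, so they equal $h_jH$ and $h'_jH$, and $\int h_j\,dH\ge\lambda_0$ by tightness. By (9),

$$
\sum_jh_jv_j=\sum_jh'_jv'_j\qquad H\text{-a.e.}\tag{10}
$$

In Case B we may assume that the same alternative holds along the whole subsequence. Under (P1), some limit slope is unshared. Under (P2), the $h_j$ sharing any one limit slope are linearly independent, because the kernel defining the norm is bounded and continuous. In either case there is a true slope $\mathbf b^*$ whose $h_j$ are linearly independent.

Choose a union $U$ of at most $m$ unit balls of positive $H$-measure such that every linear relation among the $h_j$ holding a.e. on $U$ holds a.e. on $\mathbb R^d$. This can be done by adding balls one at a time, each lowering the dimension of the space of relations. In particular, no $h_j$ vanishes a.e. on $U$.

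On each ball, Lemma 1 applies to the variables $\mathbf x^\top\mathbf b$ for distinct slopes $\mathbf b$, by (L1) and (3). We call its application on all these balls *separating by slope*. Each use discards fewer than $mL$ frequencies.

*Step 1: Matching the components.* Separating (10) by slope leaves a set $T_1\subset T$ such that, for every $\mathbf b$,

$$
\sum_{j:\,\mathbf b_j=\mathbf b}h_j(\mathbf x)a_j(t)=\sum_{l:\,\mathbf b'_l=\mathbf b}h'_l(\mathbf x)a'_l(t),\qquad t\in T_1,\ \mathbf x\in U_0,\tag{11}
$$

where $U_0$ has full measure in $U$. We claim that, after relabeling,

$$
\mathbf b'_j=\mathbf b_j\quad\text{and}\quad a'_j=\rho_ja_j\text{ on }T_1,\qquad\text{for constants }\rho_j\ne0.\tag{12}
$$

In Case A, the left side of (11) is nonzero for some $\mathbf x$ at each of the $m$ true slopes. Each true slope therefore equals exactly one primed slope, and (12) follows.

In Case B, put $P_{\mathbf b,\mathbf x}=\sum_{j:\mathbf b_j=\mathbf b}h_j(\mathbf x)\delta_{\beta_j}$, and define $P'_{\mathbf b,\mathbf x}$ likewise. With hats denoting Fourier transforms, (11) reads $a\widehat P_{\mathbf b,\mathbf x}=a'\widehat P'_{\mathbf b,\mathbf x}$.

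Some real linear combination of the $P_{\mathbf b^*,\mathbf x}$, $\mathbf x\in U_0$, is a unit point mass. Hence $a=a'\widehat Q$ on $T_1$, where $Q$ is a nonzero signed measure with at most $m$ atoms, all in $[-2B,2B]$. Under (P1) a single $\mathbf x$ suffices, and then $Q\ge0$. By (Z),

$$
Q*P_{\mathbf b,\mathbf x}=P'_{\mathbf b,\mathbf x}\qquad\text{for all }\mathbf b\text{ and }\mathbf x\in U_0.\tag{13}
$$

Let $I_{\mathbf b}$ and $I'_{\mathbf b}$ be the sets of unprimed and primed intercepts with slope $\mathbf b$. Equation (13) implies $I_{\mathbf b}+\operatorname{supp}Q\subset I'_{\mathbf b}$. Under (P1) this holds because nothing cancels. Under (P2) it holds because each $\delta_{\beta_j}$ is a linear combination of the $P_{\mathbf b_j,\mathbf x}$.

Thus $|I'_{\mathbf b}|\ge|I_{\mathbf b}|+|\operatorname{supp}Q|-1$ at every true slope. Since $\sum|I'_{\mathbf b}|\le m=\sum|I_{\mathbf b}|$, we must have $Q=\rho^{-1}\delta_c$ for some $\rho\neq0$ and $c$. After relabeling, $\mathbf b'_j=\mathbf b_j$ and $\beta'_j=\beta_j+c$. This proves (12).

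*Step 2: Removing uninformative frequencies.* In Case A, let $T_2$ consist of those $t\in T_1$ at which the functions $h_j(\mathbf x)e^{\mathrm it\mathbf x^\top\mathbf b_j}$ are linearly independent on $U$. In Case B, let it consist of those $t\in T_1$ at which the $t$th coordinate of $\sum_jh_jv_j$ does not vanish a.e. on $U$.

Separating by slope, followed in Case B by (Z) for one nonzero $P_{\mathbf b,\mathbf x}$, shows that $|T_1\setminus T_2|<(m+1)L$. From now on all vectors are restricted to $T_2$. Fix $t_0\in T_2$.

*Step 3: Linearization.* Write

$$
v_j'^{\,n}(\mathbf x)(t)=\rho_j^n\,v_j^n(\mathbf x)(t)\,e^{\gamma_j^n(\mathbf x,t)},\qquad\gamma_j^n(\mathbf x,t)=\alpha_j^n(t)+\mathrm it\,\ell_j^n(\mathbf x),
$$

where $\rho_j^n\in\mathbb C$ is chosen so that $\alpha_j^n(t_0)=0$, and $\alpha_j^n$ is a principal logarithm. In Case A we take $\ell_j^n(\mathbf x)=\mathbf x^\top(\mathbf b_j'^{\,n}-\mathbf b_j^n)$. In Case B we add to this the constant $\beta_j'^{\,n}-\beta_j^n-c_n$, where $c_n=\beta_1'^{\,n}-\beta_1^n$. In that case $\alpha_j^n$ does not depend on $j$, and $\ell_1^n(\mathbf 0)=0$.

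Let $s_n$ be the largest of the numbers $|\alpha_j^n(t)|$ and $|\ell_j^n(\mathbf 0)|+|\nabla\ell_j^n|$. Step 1 gives $s_n\to0$, and $\mathrm{err}_n=O(s_n)$. The latter also holds in the symmetric version, since there $|(t-t_0)c_n|\le2$ and so $\operatorname{Im}\alpha_j^n(t)=(t-t_0)c_n$. Hence $\varepsilon_n/s_n\to0$.

Along a subsequence, $\alpha_j^n/s_n\to\alpha_j$ and $\ell_j^n/s_n\to\ell_j$, and these limits are not all zero. Put $\gamma_j=\alpha_j+\mathrm it\ell_j$.

Choose any $m+1$ rows from $T_2$. Let $D^n(\mathbf x;y)$ be the corresponding minor of the matrix with columns $y,v_1'^{\,n}(\mathbf x),\dots,v_m'^{\,n}(\mathbf x)$. It is linear in $y$ and vanishes at each $y=v_j'^{\,n}(\mathbf x)$. Its coefficients, and each of their derivatives in $\mathbf x$, are bounded uniformly in $n$. For smooth compactly supported $\chi$, (9) therefore gives

$$
O(\varepsilon_n)=\sum_j\int\chi\,D^n(\mathbf x;v_j^n)\,dG_j^n=\sum_j\int\chi\,D^n\big(\mathbf x;(1-e^{\gamma_j^n})v_j^n\big)\,dG_j^n,
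$$

where products of vectors are coordinatewise. The primed measures have dropped out.

Divide by $s_n$ and let $n\to\infty$. The integrands converge uniformly. Since $\chi$ and the rows were arbitrary, (12) shows that the vectors $\sum_jh_j\gamma_jv_j,\ v_1,\dots,v_m$ are linearly dependent for a.e. $\mathbf x$. Thus there is a measurable nonzero vector $(k_0,\dots,k_m)(\mathbf x)$ with

$$
\sum_j(k_0h_j\gamma_j+k_j)v_j=0\qquad\text{a.e.}\tag{14}
$$

Separate (14) by slope, using the $3m$ functions $k_0h_j$, $k_0h_j\ell_j$ and $k_j$. This leaves $T_3\subset T_2$, with $|T_3|\ge K-(3m+1)L\ge L$, such that for every $\mathbf b$,

$$
\sum_{j:\,\mathbf b_j=\mathbf b}\big[k_0h_j\{\alpha_j(t)+\mathrm it\ell_j\}+k_j\big]a_j(t)=0,\qquad t\in T_3,\ \text{a.e. on }U.\tag{15}
$$

Where $k_0=0$, equation (15) forces every $k_j$ to vanish, directly in Case A and by (Z) in Case B. So $k_0\neq0$ a.e. on $U$, and we may normalize $k_0=1$ there.

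*Step 4: The linearized equations have only the zero solution.* In Case A, each sum in (15) has one term. Comparing two frequencies shows that $\ell_j$ is a.e. constant on $U\cap\{h_j>0\}$. By (L1), $\ell_j=0$. Hence $\alpha_j$ equals a constant $\kappa_j$ on $T_3$, and $k_j=-\kappa_jh_j$ a.e. on $U$. Substituting in (14) and using the definition of $T_2$ gives $\alpha_j=\kappa_j$ on all of $T_2$. Since $\alpha_j(t_0)=0$, all the limits vanish, a contradiction.

In Case B, write $\alpha$ for the common $\alpha_j$. Equation (15) becomes

$$
\alpha(t)\widehat P_{\mathbf b,\mathbf x}(t)=-\sum_{j:\,\mathbf b_j=\mathbf b}\{\mathrm it\,h_j(\mathbf x)\ell_j(\mathbf x)+k_j(\mathbf x)\}e^{\mathrm it\beta_j}.\tag{16}
$$

Take $\mathbf b=\mathbf b^*$ and form linear combinations over $\mathbf x$. For each $\beta\in I_{\mathbf b^*}$ we obtain

$$
\alpha(t)=\sum_{j:\,\mathbf b_j=\mathbf b^*}p_{\beta j}(t)e^{\mathrm it(\beta_j-\beta)},\qquad t\in T_3,
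$$

with polynomials $p_{\beta j}$ of degree at most one. The smallest $\beta$ gives only nonnegative frequencies, and the largest gives only nonpositive ones. By (Z) the two expressions are identical. Hence $\alpha(t)=\kappa+\mathrm it\kappa'$ on $T_3$, for complex constants $\kappa$ and $\kappa'$.

Insert this in (16) and apply (Z) again. For every $j$, we get $h_j(\ell_j+\kappa')=0$ and $k_j=-\kappa h_j$ a.e. on $U$. By (L1), each $\ell_j$ is the constant $-\kappa'$, which is zero because $\ell_1(\mathbf 0)=0$. Now (14) reads $(\alpha-\kappa)\sum_jh_jv_j=0$ on $U$. By the definition of $T_2$, we have $\alpha=\kappa=\alpha(t_0)=0$ on $T_2$. This is again a contradiction. ∎

**Proof of Theorems 1 and 2:** The true parameter, with $a_j(t)=\phi_j(t)e^{\mathrm it\beta_j}$, belongs to the search set. For $k<i$, the quantities $\mathbf x_i$, $\mathbf x_k$ and $Z_k-\bar Z_k$ are $\mathcal F_{i-1}$-measurable. The cross terms in the squared norm therefore have mean zero, and

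$$
E\Big\|\frac1n\sum_i(Z_i-\bar Z_i)\delta_{\mathbf x_i}\Big\|^2=\frac1{n^2}\sum_iE|Z_i-\bar Z_i|^2\le\frac Kn.\tag{17}
$$

Replacing $nq_n$ responses changes this norm by at most $2\sqrt K\,q_n$. So $\Gamma_n=O_P(n^{-1/2}+q_n)$ at the true parameter, and hence also at the minimizer.

Take $G_j=n^{-1}\sum_i\lambda_{ij}\delta_{\mathbf x_i}$, and define $G'_j$ likewise from the fitted proportions. The triangle inequality gives $\|M\|=O_P(n^{-1/2}+q_n)$. The hypotheses of Proposition 1 hold with probability tending to one, and both theorems follow.

For the Remark in Section 4, coverage follows from (17) and Markov's inequality, and the preceding argument applies to all members of the confidence set at once. A fit with fewer than $m$ components can be padded with duplicates, and then $\mathrm{err}\ge\Delta/2$. By Proposition 1 and (17), its criterion is bounded away from zero with probability tending to one. ∎

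**Proof of Corollary 1:** Given two representations of the same distribution, choose $B$ and $\tau$ to suit both. Then (10) holds with $h_j=\lambda_j$ and $h'_j=\lambda'_j$. Step 1 under (P1) gives $\mathbf b'_j=\mathbf b_j$, $\beta'_j=\beta_j+c$ and $\lambda'_j=\lambda_j/\rho$, so $\rho=1$. For some $\mathbf x$ and all real $t$, it follows that

$$
\{\phi(t)-\phi'(t)e^{\mathrm itc}\}\sum_j\lambda_je^{\mathrm itf_j(\mathbf x)}=0,
$$

where $\phi$ and $\phi'$ are the two error characteristic functions. As in Hunter and Young (2011), the sum has only isolated zeros, so the first factor vanishes everywhere by continuity. ∎

## C Nonparametric components

Let $(\boldsymbol\mu,\boldsymbol\lambda,\boldsymbol\mu',\boldsymbol\lambda')$ be a random element of $([-B,B]^m\times\Lambda)^2$, and let $a_j,a'_j\in\mathcal A$ be nonrandom. Define

$$
R(t)=\sum_j\lambda_ja_j(t)e^{\mathrm it\mu_j}-\sum_j\lambda'_ja'_j(t)e^{\mathrm it\mu'_j},\qquad t\in T.
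$$

Let $c_{jl}$ be the lower median over $t\in T$ of $t^{-1}\operatorname{Arg}\{a_j(t)/a'_l(t)\}$, and put

$$
D=\min_\pi\max_j|\mu'_{\pi(j)}-\mu_j-c_{j\pi(j)}|.
$$

**Proposition 2** *Let $\nu$ be as in (N1). For every $\eta>0$ there are $C,\delta>0$ with the following property. If the distribution of $\boldsymbol\mu$ is within Prokhorov distance $\delta$ of $\nu$, and $E|R|^2\le\varepsilon^2$ with $0<\varepsilon\le\delta$, then $P(D>C\varepsilon)\le\eta$.*

**Proof:** Otherwise there are counterexamples with $C=n$ and $\delta=1/n$. Pass to a subsequence along which the $a_j^n$ and $a_j'^{\,n}$ converge, as does the joint distribution of the four random vectors and $|R^n|/\varepsilon_n$. By Skorokhod's representation theorem, we may assume almost sure convergence. Then $R^n=O(\varepsilon_n)$ a.s., and the limits satisfy $R=0$ and $\boldsymbol\mu\sim\nu$. It suffices to show that $D^n=O(\varepsilon_n)$ a.s., since this contradicts $P(D^n>n\varepsilon_n)>\eta$.

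*Step 1: Matching the components.* Each difference of two of the $2m$ limit variables $\mu_j,\mu'_l$ has at most countably many atoms. Partition the sample space according to which atom, if any, each difference equals. This gives countably many cells. Fix a cell of positive probability and condition on it.

Each difference is now either constant or without atoms. Group together the variables whose differences are constant. By (N1), no group contains two of the $\mu_j$.

Apply Lemma 1 to $R=0$, with one $\xi_k$ from each group and with $V_k$ spanned by the proportions in that group. The terms of each group then sum to zero on a set $T_1$ with $|T\setminus T_1|<L$. A single term is never zero, so each $\mu_j$ shares its group with some $\mu'_l$, and hence with exactly one. After relabeling on this cell, there are constants $c_j$ and $\rho_j>0$ such that

$$
\mu'_j=\mu_j+c_j,\qquad\lambda'_j=\rho_j\lambda_j,\qquad\rho_je^{\mathrm itc_j}a'_j(t)=a_j(t)\quad(t\in T_1).\tag{18}
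$$

By Lemma 1, deleting fewer than $L$ further frequencies leaves a set $T_2$ at each point of which the variables $\lambda_je^{\mathrm it\mu_j}$ are linearly independent. Note that $|T_2|>K/2>L$.

*Step 2: The linearized equations.* Let $\mathcal E\subset\mathbb C^{T_2}$ be the real plane of functions $t\mapsto y+\mathrm itz$ with $y,z\in\mathbb R$. Define a random linear map on $(\mathbb C^{T_2})^m$ by

$$
(A\gamma)(t)=\sum_j\lambda_ja_j(t)e^{\mathrm it\mu_j}\gamma_j(t).
$$

We claim that if $\alpha$ is nonrandom and $\zeta$ is a random element of $\mathcal E^m$, then

$$
A(\alpha+\zeta)=0\ \text{a.s.}\quad\text{implies}\quad\alpha+\zeta=0\ \text{a.s.}\tag{19}
$$

To see this, write $\zeta_j(t)=y_j+\mathrm itz_j$ and apply Lemma 1 with $\xi_j=\mu_j$ and $V_j=\operatorname{span}(\lambda_j,\lambda_jy_j,\lambda_jz_j)$. At some $t\in T_2$ we get $\alpha_j(t)+y_j+\mathrm itz_j=0$ a.s. for every $j$. Since $t\ne0$, the real variables $y_j$ and $z_j$ are nonrandom. The linear independence defining $T_2$ now gives (19).

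Taking $\alpha=0$ and selecting $\zeta$ from the kernel of $A$ on $\mathcal E^m$, we see that $A$ is almost surely injective on $\mathcal E^m$.

*Step 3: The rate.* For $t\in T_2$, write

$$
\frac{\lambda_j'^{\,n}a_j'^{\,n}(t)\exp(\mathrm it\mu_j'^{\,n})}{\lambda_j^na_j^n(t)\exp(\mathrm it\mu_j^n)}=e^{\gamma_j^n(t)},\qquad\gamma^n=\alpha^n+\zeta^n,\tag{20}
$$

where initially

$$
\alpha_j^n(t)=\operatorname{Log}\frac{\rho_je^{\mathrm itc_j}a_j'^{\,n}(t)}{a_j^n(t)},\qquad\zeta_j^n(t)=\log\frac{\lambda_j'^{\,n}}{\rho_j\lambda_j^n}+\mathrm it(\mu_j'^{\,n}-\mu_j^n-c_j).
$$

Move the orthogonal projection of $\alpha^n$ onto $\mathcal E^m$ into $\zeta^n$. Then $\alpha^n$ is nonrandom and orthogonal to $\mathcal E^m$, while $\zeta^n\in\mathcal E^m$. Both tend to zero a.s. by (18).

Expanding the exponential in $R^n=O(\varepsilon_n)$ gives, almost surely,

$$
A\gamma^n=O(\varepsilon_n)+o(|\gamma^n|).\tag{21}
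$$

Put $s_n=|\alpha^n|$. By (21) and injectivity, $|\zeta^n|=O(s_n+\varepsilon_n)$ a.s.

Suppose that $s_n/\varepsilon_n$ is unbounded. Choose a subsequence along which it tends to infinity and $\alpha^n/s_n$ tends to a unit vector $\alpha\perp\mathcal E^m$. By (21), $A(\zeta^n/s_n)\to-A\alpha$ a.s. Injectivity then shows that $\zeta^n/s_n$ converges a.s. to some $\zeta\in\mathcal E^m$ with $A(\alpha+\zeta)=0$. By (19), $\alpha\in\mathcal E^m$, which is impossible.

Hence $\gamma^n=O(\varepsilon_n)$ a.s. on the cell. Since $|t(\mu_j'^{\,n}-\mu_j^n)|\le2$, taking arguments in (20) gives, for large $n$,

$$
t^{-1}\operatorname{Arg}\{a_j^n(t)/a_j'^{\,n}(t)\}=\mu_j'^{\,n}-\mu_j^n+O(\varepsilon_n),\qquad t\in T_2.
$$

More than half of $T$ lies in $T_2$, so the median $c_{jj}^n$ obeys the same estimate. Thus $D^n=O(\varepsilon_n)$ a.s. on every cell of positive probability. ∎

**Proof of Theorem 3:** For a pair $(\theta,\theta')$, the vector $w_i=u'_i-u_i$ is the unique shortest element of $C_{\theta'}(\mathbf x_i)-C_\theta(\mathbf x_i)$. It is therefore $\mathcal F_{i-1}$-measurable. Moreover, $u_i$ maximizes $\langle w_i,\cdot\rangle$ over $C_\theta(\mathbf x_i)$. Hence

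$$
S(\theta,\theta')=\sum_i\{2\langle w_i,Z_i-u_i\rangle-|w_i|^2\}
$$

does not depend on the choice of closest pairs, and $S(\theta',\theta)=-S(\theta,\theta')$.

Since $|\langle w_i,Z_i\rangle|\le\sqrt K\,|w_i|$, Hoeffding's lemma and successive conditioning give

$$
E\exp\sum_i\Big\{s\langle w_i,Z_i-\bar Z_i\rangle-\tfrac12s^2K|w_i|^2\Big\}\le1.
$$

Take $s=1/(4K)$ and $y_n=\log(n|\Theta_n|^2)=O(nr_n^2)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every pair satisfies

$$
2\sum_i\langle w_i,Z_i-\bar Z_i\rangle\le\tfrac14\sum_i|w_i|^2+8Ky_n.\tag{22}
$$

By (N3), there is a possibly random $\theta^\circ\in\Theta_n$ whose component vectors $v_j^\circ$ satisfy

$$
\sum_ie_i^2=O_P(nr_n^2),\qquad e_i:=\max_j|v_j^\circ(\mathbf x_i)-v_j(\mathbf x_i)|.
$$

By (4) and (N2), $\bar Z_i$ lies within $e_i$ of $C_{\theta^\circ}(\mathbf x_i)$. For any pair $(\theta^\circ,\theta)$, we therefore have

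$$
2\langle w_i,\bar Z_i-u_i\rangle\le2|w_i|e_i\le\tfrac14|w_i|^2+4e_i^2.
$$

Combining this with (22) gives, for all $\theta$,

$$
S(\theta^\circ,\theta)\le J_n-\tfrac12\sum_i|w_i|^2,\qquad J_n:=8Ky_n+4\sum_ie_i^2.
$$

By the definition of $\hat\theta$, we have $S(\hat\theta,\theta^\circ)\le\max_\theta S(\theta^\circ,\theta)\le J_n$. Antisymmetry now gives $\sum_i|w_i|^2\le4J_n$ for the pair $(\theta^\circ,\hat\theta)$.

Let $\tilde{\boldsymbol\lambda}_i,\hat{\boldsymbol\lambda}_i\in\Lambda$ represent the closest points for this pair, and let $\hat v_j$ be the component vectors of $\hat\theta$. Then

$$
\frac1n\sum_i\Big|\sum_j\tilde\lambda_{ij}v_j(\mathbf x_i)-\sum_j\hat\lambda_{ij}\hat v_j(\mathbf x_i)\Big|^2\le\frac1n\sum_i(|w_i|+e_i)^2=O_P(r_n^2).
$$

Hold the data fixed and draw $i$ uniformly from $\{1,\dots,n\}$. Apply Proposition 2 with these proportions and with

$$
\mu_j=f_j(\mathbf x_i),\qquad\mu'_j=\hat f_j(\mathbf x_i),\qquad a_j=\phi_j|_T,\qquad a'_j=\hat a_j.
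$$

Take $\varepsilon$ to be a sufficiently large multiple of $r_n$. By (N1) and the last bound, the hypotheses of the proposition hold with probability at least $1-\eta$ for all large $n$. This gives (8).

In the two restricted versions, $\theta^\circ$ can be chosen in the restricted search set, and the assertions about the $c_{jl}$ follow from their definition as medians. ∎
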